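# Co-Training with Label Queries: The Radius of the Example Graph and the Black-Box Cost in Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In co-training, each example has two views, and either view determines the label. We ask how many labels are needed when the views may depend on each other arbitrarily and the only tool is a learner for noise-free data. The algorithm may choose which examples are labeled.

Our bounds depend on one parameter of the bipartite graph of examples, its *radius* $R=R(\epsilon,\eta)$. Roughly, this is the number of steps needed to get from most of the graph to all but an $\epsilon$ fraction of it, after edges of weight $\eta$ are deleted. For every distribution and every consistent learner of VC dimension $d$, a simple algorithm reaches error $\epsilon$ with $\tilde O(dR)$ label queries and $\tilde O(dR/\eta)$ unlabeled examples. It runs in polynomial time for all efficiently PAC-learnable classes.

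We prove a converse for every distribution with roughly balanced labels and no view of large probability. When $d$ is large compared with $\log R$, a black-box algorithm with at most a small multiple of $d/\eta$ unlabeled examples and subexponentially many calls to the learner needs $\Omega(dR)$ queries to reach expected error $\epsilon/3$. In this converse the learner may break ties adaptively.

## 1 INTRODUCTION

Suppose we want to sort a large archive of captioned photographs by subject. Either the photograph or its caption reveals the subject. Photograph–caption pairs are plentiful, but each label costs a person's time. We can train one classifier on photographs and another on captions. Whenever they disagree on a pair, we have found a mistake without paying for a label, although we do not know whose mistake it is.

Blum and Mitchell [7] modeled this situation by a bipartite graph whose vertices are views and whose edges are examples. For input spaces small enough to memorize, they described the trade-off between labeled and unlabeled data on every distribution. Connected components determine the number of labels, and minimum cuts determine the number of unlabeled examples. For large input spaces they needed three assumptions: views that are independent given the label, a learner that tolerates classification noise, and an initial weak predictor. They asked how far independence and the consistency of the views could be relaxed.

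This paper gives a trade-off for large input spaces that again applies to every distribution. We drop all three assumptions and instead let the algorithm request the labels of examples it chooses. The number of labels then depends on *distances* in the graph. The weights of the cuts determine how much unlabeled data is needed, and they enter the label bound only through logarithms.

We measure distances by a radius $R(\epsilon,\eta)$, defined in Section 2.1. Let $d$ be the VC dimension of the learner's hypotheses. We prove the following.

- On every distribution, $\tilde O(dR)$ label queries and $\tilde O(dR/\eta)$ unlabeled examples suffice for error $\epsilon$ (Theorem 1). The reduction runs in polynomial time.
- If a fraction $\nu$ of the examples have inconsistent views, and each view can be labeled separately, the label bound grows by a factor $1+O(\nu/\eta)$ (Theorem 2).
- On every roughly balanced distribution whose views have small probability, black-box algorithms need $\Omega(dR)$ queries (Theorem 3). This assumes at most a small multiple of $d/\eta$ unlabeled examples, subexponentially many calls to the learner, $d$ large compared with $\log R$, and a learner that may break ties adaptively.
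- On the same distributions, for large $d$, black-box algorithms with subexponentially many calls and only randomly chosen labels need $\Omega(d/\epsilon)$ of them (Theorem 4). So queries are essential in this model.

Throughout, $\tilde O$ hides factors polylogarithmic in the size of the unlabeled sample and in the inverse failure probability.

## 2 THE MODEL

Let $X_1$ and $X_2$ be disjoint countable sets of views, and let $V=X_1\cup X_2$. Examples $(x_1,x_2)$ are drawn from a distribution $\mathcal D$ on $X_1\times X_2$ with marginals $\mathcal D_1$ and $\mathcal D_2$. Put $\mu=(\mathcal D_1+\mathcal D_2)/2$, a distribution on $V$.

We write the two target functions as one function $f:V\to\{0,1\}$. An example is *consistent* if $f(x_1)=f(x_2)$. Except in Section 5.1, all examples of positive probability are consistent. The *error* of $h:V\to\{0,1\}$ is $\mu(h\ne f)$, the average of its errors on the two views.

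An algorithm receives a *pool* of $m$ independent unlabeled examples. A *query* reveals the label of one of them.

The algorithm also has a *learner of dimension $d$*, where $d\ge1$. This is a procedure with an associated class $H$ of functions on $V$, of VC dimension at most $d$. Given correctly labeled views from the pool, it returns some $h\in H$ that agrees with all of them. It promises nothing if a label is wrong. Its choice among consistent hypotheses may depend on the history of the run. Two single-view learners of dimensions $d_1$ and $d_2$ together form a learner of dimension $d_1+d_2$.

We use three standard facts.

**Fact 1** (Sauer's lemma; see [8]). A class of VC dimension at most $d$ induces at most $(n+1)^d$ labelings on $n$ points.

**Fact 2** ([8]). Suppose a family of sets induces at most $\Pi(n)$ subsets on any $n$ points. Draw $n\ge8/\alpha$ independent points. The probability that they miss some member of the family of measure greater than $\alpha$ is at most $2\Pi(2n)2^{-\alpha n/2}$.

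**Fact 3** (boosting [10, 13]). Suppose a class of polynomial-size concepts over $\{0,1\}^n$ is PAC learnable in polynomial time. Given at most $m$ correctly labeled points, with $m\ge2$, one can find in expected polynomial time a consistent, efficiently evaluable hypothesis described by $\mathrm{poly}(n)\log m$ bits.

By Fact 3, any two efficiently PAC-learnable classes give an efficient learner of dimension $\mathrm{poly}(n)\log m$.

### 2.1 THE RADIUS OF THE EXAMPLE GRAPH

As in [7], the graph $G_{\mathcal D}$ has vertex set $V$ and one edge for each consistent example of positive probability. The weight of an edge is its probability. Distance means the number of edges on a shortest path, and is infinite if there is no path.

**Definition.** The *radius* $R_{\mathcal D}(\epsilon,\eta)$ is the least integer $L\ge1$ with the following property. For every edge set $F$ with $\mathcal D(F)\le\eta$, and every vertex set $A$ with $\mu(A)\ge1-1/L$,

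$$\mu\{x:\ \mathrm{dist}_{G_{\mathcal D}-F}(x,A)>L\}\le\epsilon .$$

Every larger $L$ also has this property. The radius is nondecreasing in $\eta$. It is at most $\lceil1/\epsilon\rceil$, the value that corresponds to ordinary supervised learning.

The two occurrences of $L$ balance two costs. About $dL$ random labels give a hypothesis that is correct on some set $A$ of measure $1-1/L$. We will show that moving one step outward from $A$ costs about $d$ further labels.

## 3 THE MAIN IDEA AND RELATION TO EARLIER WORK

Say that a hypothesis *disputes* an example if it labels the two views differently. Our algorithm produces a sequence of hypotheses in which no pool example is disputed more than about $\log m$ times, however long the sequence is. Each hypothesis costs $\tilde O(d)$ labels.

Now count, for each vertex, the hypotheses that misclassify it. This count changes by at most about $\log m$ along a pool edge, and it is small on most of the graph. It is therefore below half the length of the sequence everywhere within a suitable distance. A majority vote is correct on that whole region.

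Most relaxations of independence give sufficient conditions for learning without queries. Abney [1] bounds the dependence between rules. Balcan, Blum and Yang [4] assume that the graph expands and that the learners work from positive data alone. Blum and Mansour [6] learn homogeneous linear separators from one label under weak dependence, for centered data with a margin. Balcan and Blum [3] and Wei et al. [17] analyze hypotheses that are nearly compatible with the unlabeled data. An ordinary single-view learner does not directly provide such a hypothesis. Wang and Zhou [15] give necessary and sufficient conditions for co-training viewed as label propagation.

Querying disputed examples is the *co-testing* strategy of Muslea, Minton and Knoblock [12]. The closest guarantees we know are those of Wang and Zhou [14, 16], who obtain label bounds logarithmic in $1/\epsilon$ under expansion and further conditions on the learner. For instance, the logarithmic bound in [16] assumes that retraining does not increase the error outside the disputed region. We assume neither expansion nor such a condition.

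If a class has an efficient mistake-bound algorithm, one can simply query disputes until none remain, since each dispute exposes a mistake. This route is not available in general. If one-way functions exist, efficient PAC learning does not imply efficient mistake-bound learning [5]. Even with the points known in advance, polynomially many calls to an empirical risk minimizer need not achieve the mistake bound of the halving algorithm [18].

We borrow weight doubling from Clarkson [9]. Głuch and Urbanke [11] use a related boosting argument to learn from few random counterexamples. Their oracle samples all the errors of a hypothesis, whereas disputes expose only the boundary of the error set. The passage from a spectral gap to distances, used in the next section, is due to Alon and Milman [2].

## 4 THE RADIUS IN SOME SIMPLE CASES

If the two views are copies of one point, uniform on a large set, then the graph is a matching and the radius is $\Theta(1/\epsilon)$. At the other extreme, a trace of independence makes the radius constant.

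**Proposition 1** *Suppose each label has probability at least $p$, and let $0<\epsilon\le1/2$.*

*(a) If $\beta>0$ and $\mathcal D(x_1,x_2)\ge\beta\,\mathcal D_1(x_1)\mathcal D_2(x_2)$ whenever $f(x_1)=f(x_2)$, then $R_{\mathcal D}(\epsilon,\beta p\epsilon/2)\le\lceil4/p\rceil$.*

*(b) Suppose that for some $\lambda\in(0,1]$ and all bounded $g:V\to\mathbb R$,*

$$\mathbb E_{\mathcal D}\big(g(x_1)-g(x_2)\big)^2\ \ge\ \lambda\,\mathbb E_\mu\big(g-\mathbb E_\mu[g\mid f]\big)^2 .$$

*Then $R_{\mathcal D}(\epsilon,\lambda\epsilon/6)=O\big(1/p+\log(1/\epsilon)/\sqrt\lambda\big)$.*

**Proof.** (a) If $\mu(V\setminus A)\le p/4$, then $A$ contains $\mathcal D_j$-measure at least $p/2$ of each class in each view $j$. A vertex $x\in X_j$ at distance greater than 1 has lost all its edges to $A$. These have weight at least $\beta p\,\mathcal D_j(x)/2$. So such vertices have measure at most $2\eta/(\beta p)=\epsilon$ in each view.

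(b) Take $L\ge2/p$, and let $B_j$ be the set of vertices at distance greater than $j$ from $A$. Put $k=\lceil4/\sqrt\lambda\rceil$ and

$$g(x)=\min\{1,\ \max\{0,\mathrm{dist}(x,A)-j\}/k\}.$$

The support of $g$ covers at most half of each class. By Cauchy–Schwarz, the variance on the right of the assumed inequality is at least $\frac12\mathbb E_\mu g^2\ge\frac12\mu(B_{j+k})$. Along an undeleted edge, $g$ changes by at most $1/k$, and only if the edge touches $B_j$. Hence

$$\tfrac\lambda2\,\mu(B_{j+k})\le\eta+2\mu(B_j)/k^2 .$$

This gives $\mu(B_{j+k})\le\epsilon/3+\mu(B_j)/4$, and so $\mu(B_{nk})\le4\epsilon/9+4^{-n}$. Take $n=O(\log(1/\epsilon))$. ■

In case (a) the expansion of the graph can be of order $\beta$, yet our label bound will depend on $1/\beta$ only polylogarithmically.

Intermediate radii arise when the views are strongly correlated. For $k\ge2$, define the *ring distribution* as follows. Each class consists of $2k$ equal-sized blocks of vertices, arranged in a cycle and alternating between $X_1$ and $X_2$. To draw an example, choose one of the $4k$ pairs of adjacent blocks uniformly, and then a uniform vertex from each block.

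**Proposition 2** *For the ring distribution, if $\epsilon<1/(4k)$ and $\eta\le\epsilon/(8k)$, then $\sqrt k<R_{\mathcal D}(\epsilon,\eta)\le\lceil4\sqrt k\rceil$.*

**Proof.** Each block has measure $1/(4k)$. For $L\le\sqrt k$, let $A$ omit $2L+1$ consecutive blocks. Then $\mu(A)\ge1-1/L$, and the middle omitted block is at distance $L+1$. This proves the lower bound.

Now let $L=\lceil4\sqrt k\rceil$. Call a block *covered at step $j$* if at least half of it is within distance $j$ of $A$. At most $8k/L<2k$ blocks are uncovered at step 0, so each cycle has a covered block.

Suppose a block is covered at step $j$, and a fraction $u$ of an adjacent block lies beyond distance $j+1$. Then edges of weight at least $u/(8k)$ were deleted, so $u\le8k\eta\le\epsilon$. Thus all blocks are covered by step $\lfloor8k/L\rfloor$. One step later, which is no later than step $L$, all but an $\epsilon$ fraction of each block has been reached. ■

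## 5 LEARNING ON AN ARBITRARY DISTRIBUTION

The algorithm is shown in Table 1. Given a pool size $m\ge2$, an integer $L\ge1$ and $\delta\in(0,1)$, set

$$K=\lceil\log_2m\rceil+1,\qquad T=4KL+1,$$

$$\kappa=d\log_2(4m+1)+\log_2(10/\delta),\qquad q=5T\kappa .$$

Thus $q=O\big(L\log m\,(d\log m+\log(1/\delta))\big)$.

> Query the first $m_0=\lceil8L\kappa\rceil$ examples in the pool.
>
> Give each pool example $i$ the weight $w_i=1/m$.
>
> For $t=1,\dots,T$:
>
> 1. Call the learner on both views of all examples queried so far. Let $h_t$ be its answer.
> 2. For each pool example $i$ disputed by $h_t$, toss a coin with heads probability $\min\{1,w_i\}$. On heads, query the example. In either case, double $w_i$.
>
> Output the majority vote of $h_1,\dots,h_T$.

Table 1: Co-training by doubling. The algorithm is not given $\epsilon$ or any description of $\mathcal D$.

**Theorem 1** *Let $\mathcal D$ be any distribution on consistent examples, let the learner have dimension $d$, and suppose $q\le m$. With probability at least $1-\delta$, the algorithm makes at most $q$ queries, and its output has error at most $\epsilon$ for every $\epsilon$ such that $R_{\mathcal D}(\epsilon,q/m)\le L$.*

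Taking the least $m$ with $q\le\eta m$ and applying Fact 3 gives the following.

**Corollary 1** *Let the two target functions belong to classes of polynomial-size concepts over $\{0,1\}^n$ that are PAC learnable in polynomial time. Given $\eta\in(0,1]$ and $L\ge R_{\mathcal D}(\epsilon,\eta)$, one can reach error $\epsilon$ with probability $1-\delta$ using*

$$L\cdot\mathrm{poly}(n)\cdot\mathrm{polylog}\big(nL/(\eta\delta)\big)$$

*queries. The pool size and expected running time are polynomial in $n$, $L$, $1/\eta$ and $\log(1/\delta)$.*

The main point of the proof is that doubling does not lead to many queries. The following lemma holds for any pool, even one with inconsistent examples.

**Lemma 1** *Fix the pool. Each consistent example in it is disputed at most $K$ times. With probability at least $1-\delta/5$, the coins tossed for consistent examples show heads at most $3T\kappa$ times.*

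**Proof.** At its $K$th dispute an example has weight $2^{K-1}/m\ge1$, so it is queried. All later hypotheses are correct on both its views. If it is consistent, it is never disputed again.

For $h\in H$, let $B(h)$ be the set of pool examples with a view that $h$ misclassifies. By Fact 1 there are at most $(2m+1)^d$ such sets. Fix one of them, $B$.

Define a process $Y$ that starts at 1 and changes only when a coin is tossed for an example in $B$. If that example has weight $w$, multiply $Y$ by $e^w$ on tails and by 0 on heads. The probability of tails is at most $e^{-w}$, so $Y$ is a nonnegative supermartingale, whatever choices the learner makes. It therefore ever exceeds $e^\kappa$ with probability at most $e^{-\kappa}$. By a union bound, none of these processes exceeds $e^\kappa$, except with probability $(2m+1)^de^{-\kappa}\le\delta/10$. Assume this event.

Consider the moment when $h_t$ is returned. It is correct on every queried example, so no coin for an example in $B(h_t)$ has shown heads. The weights at which example $i$ has had coins tossed sum to $w_i-1/m$. The bound on the process for $B(h_t)$ therefore gives

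$$\sum_{i\in B(h_t)}w_i\ \le\ \kappa+1. \tag{1}$$

Every consistent example disputed by $h_t$ belongs to $B(h_t)$. Let $\Lambda$ be the sum of the heads probabilities of all coins tossed for consistent examples. By (1), $\Lambda\le T(\kappa+1)$.

Let $N$ be the number of heads among these coins. For a coin $Z\in\{0,1\}$ with mean $p$, we have $\mathbb Ee^Z\le e^{2p}$. Applying this to the tosses in order, without conditioning on the event above, gives $\mathbb Ee^{N-2\Lambda}\le1$. So $N\le2\Lambda+\kappa$ except with probability $e^{-\kappa}\le\delta/10$.

When both events hold, $N\le2T(\kappa+1)+\kappa\le3T\kappa$, since $T\ge9$ and $\kappa\ge6$. ■

**Proof of Theorem 1.** We have $m_0\le T\kappa$. By Lemma 1, the algorithm makes at most $4T\kappa$ queries, except with probability $\delta/5$.

We next apply Fact 2 twice. First, for each $h\in H$, consider the set of all examples with a view misclassified by $h$. This family has $\Pi(n)\le(2n+1)^d$. Use the first $m_0$ examples and $\alpha=1/(4L)$. Except with probability

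$$2(4m+1)^d\,2^{-\kappa}=\delta/5,$$

every $h\in H$ that is correct on these examples has error at most $1/(4L)$. In particular, this holds for every $h_t$.

Second, for each sequence of $T$ hypotheses in $H$, consider the set of consistent examples disputed by more than $K$ of them. This family has $\Pi(n)\le(2n+1)^{dT}$. Let $F$ be the set belonging to the sequence that the algorithm produces. By Lemma 1, the pool misses $F$. Hence $\mathcal D(F)\le q/m$, except with probability

$$2(4m+1)^{dT}\,2^{-q/2}\le\delta/5 .$$

Assume that all these events hold. Let $M(x)$ be the number of rounds $t$ with $h_t(x)\ne f(x)$, and let $A=\{x:M(x)\le T/4\}$. Since $\mathbb E_\mu M\le T/(4L)$, Markov's inequality gives $\mu(A)\ge1-1/L$.

A hypothesis that does not dispute a consistent example is right on both views or wrong on both. So every edge $(x_1,x_2)$ outside $F$ satisfies

$$|M(x_1)-M(x_2)|\le K .$$

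Every vertex within distance $L$ of $A$ in $G_{\mathcal D}-F$ therefore has $M(x)\le T/4+KL<T/2$, and the majority vote classifies it correctly. If $R_{\mathcal D}(\epsilon,q/m)\le L$, the remaining vertices have measure at most $\epsilon$. ■

### 5.1 RELAXING CONSISTENCY

Now suppose that $f(x_1)\ne f(x_2)$ with probability $\nu$. We make no assumption about which examples are inconsistent. A query returns both $f(x_1)$ and $f(x_2)$, as it would if the labeler were shown each view separately. The graph $G_{\mathcal D}$ contains only the consistent examples, while $\mu$ is still defined from all of $\mathcal D$.

**Theorem 2** *In this setting Theorem 1 holds, for the same algorithm, with the query bound $q$ replaced by $q+2\nu m$.*

**Proof.** The proof of the error bound uses only consistent edges, so it is unchanged. Lemma 1 still bounds the queries made to consistent examples. The number $I$ of inconsistent examples in the pool satisfies $\mathbb Ee^I\le e^{2\nu m}$. Thus $I\le2\nu m+\kappa$ except with probability $\delta/10$. No example needs to be queried twice, so the total is at most $4T\kappa+2\nu m+\kappa\le q+2\nu m$. ■

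With $\eta=q/m$, the bound is $q(1+2\nu/\eta)$. Inconsistency up to the level $\eta$ therefore costs only a constant factor.

## 6 LOWER BOUNDS

We now show that the radius is needed distribution by distribution, for algorithms that generalize only through the learner.

A *black-box algorithm* may be tailored to $\mathcal D$ and $f$, but it sees the views in its pool only as opaque names. It may:

- test two views for equality;
- query the label of a pool example;
- call the learner on any list of distinct pool views, with any labels, true or guessed;
- evaluate any returned hypothesis on any pool view.

Outside the pool, its output on each of $X_1$ and $X_2$ is an arbitrary Boolean function of the returned hypotheses. Its running time is unrestricted. The algorithm of Table 1 is of this kind, as are rote learning and methods that exchange predicted labels between views.

We call $\mathcal D$ *balanced* if each label has probability at least $1/4$. We call it *$(\epsilon,m)$-diffuse* if $\mu(x)\le\epsilon/(100m^2)$ for all $x$. This says that the input space is too large for rote learning. Throughout this section all examples are consistent, $c=10^{-4}$, $d\ge10^5$ and $0<\epsilon\le1/4$.

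**Theorem 3** *Let $\mathcal D$ be balanced and $(\epsilon,m)$-diffuse. Let $0\le\eta\le\min\{1/20,\ cd/m\}$, and let $L$ be an integer with $1\le L<R_{\mathcal D}(\epsilon,\eta)$ and $L\le e^{cd}$. Consider a black-box algorithm with a pool of size $m$ that makes at most $cdL$ queries and at most $e^{cd}$ calls. There is a learner of dimension $d$, with $f\in H$, for which its expected error exceeds $\epsilon/3$.*

*This learner depends on the history only through the number of queries made so far. If the algorithm trains only on labels obtained by queries, the learner can be taken to be a fixed function of its input.*

Theorem 1 with $\delta=\epsilon$ gives expected error at most $2\epsilon$. So, under the hypotheses of Theorem 3, the two label bounds agree up to logarithmic factors. The comparison allows a constant factor in the error and a factor $\tilde O(R)$ in the pool size.

The learner in the proof concedes one layer of the graph at a time. It conceals the boundary of the conceded region among random errors, so that the algorithm cannot tell which view of a disputed example is wrong.

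We first describe a learner that improves on a given hypothesis only when shown many of its errors. Put $r=\lfloor d/320\rfloor$ and $s=32r$. Then $r\ge300$ and $cd\le r/20$.

Given a function $g:V\to\{0,1\}$ and a labeled list, a *complaint* is a listed view whose label differs from its value under $g$. The *guarded learner for $g$* answers as follows.

1. If there are fewer than $s$ complaints, it returns $g$ changed at those views.
2. Otherwise, if the first $s$ complaints are all true errors of $g$, it returns $f$. We say that it *yields*.
3. Otherwise it returns $g$.

**Lemma 2** *Fix functions $g_1,\dots,g_L$ with $L\le e^{r/20}$. A procedure that answers each call as the guarded learner for some $g_t$ is a learner of dimension $d$.*

**Proof.** On a correctly labeled list every complaint is a true error. So case 1 or case 2 applies, and the answer agrees with the list.

Let $H$ consist of $f$ and all functions that differ from some $g_t$ at fewer than $s$ vertices. On $10s$ points it induces at most

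$$1+L\sum_{i\le s}\binom{10s}{i}\le1+L(10e)^s<2^{10s}$$

labelings. Its VC dimension is therefore less than $10s\le d$. ■

Below we use the Chernoff bound in the following form. A variable dominated by a binomial of mean at most $u$ exceeds $2u$ with probability at most $e^{-u/3}$.

**Proof of Theorem 3.** Since $L<R_{\mathcal D}(\epsilon,\eta)$, there are sets $F$ and $A$, with $\mathcal D(F)\le\eta$ and $\mu(V\setminus A)\le1/L$, such that vertices of measure more than $\epsilon$ lie beyond distance $L$ from $A$ in $G_{\mathcal D}-F$. Call this distance the *level* of a vertex. By symmetry between the labels, assume that the positive vertices of level greater than $L$ have measure more than $\epsilon/2$.

*The learner.* For $1\le t\le L$, let $a_t$ be the weight of the positive edges outside $F$ whose first and second views have levels $(t,t+1)$. Let $b_t$ be the corresponding weight for levels $(t+1,t)$. Edges with both ends outside $A$ have total weight at most $\mu(V\setminus A)$, so $a_t+b_t\le1/L$.

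Set $g_t(x)=1$ if $x$ is positive and has level at most $t$. At every other vertex let $g_t(x)$ be a random *noise bit*, with mean $a_t$ on $X_1$ and mean $b_t$ on $X_2$. All noise bits are independent.

After $n$ queries the run is in *stage* $t=\min\{L,1+\lfloor n/r\rfloor\}$. In stage $t$, calls are answered by the guarded learner for $g_t$. By Lemma 2 this is a valid learner for every outcome of the noise. It suffices to bound the error on average over the noise. The algorithm makes fewer than $rL$ queries, so each stage contains at most $r$ of them.

*An idealized run.* We want to show that the learner is unlikely to yield. Consider a modified run with two changes. First, the $2m$ pool views are treated as distinct, each with its own noise bits. Second, the learner returns $g_t$ whenever it would have yielded.

The pool repeats a vertex with probability at most $\epsilon/50\le0.005$. If it does not, the real and idealized runs can be coupled to agree until the learner first yields.

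In the idealized run we disclose additional information. To *expose* an example is to reveal its two vertices.

- At the start, expose all pool examples in $F$.
- At the start of stage $t$, expose all positive examples with a view of level less than $t$. Also reveal $g_t$ on every pool view.
- When an example is queried, expose it.

The remaining examples are *hidden*. The learner's answers, evaluated on the pool, are determined by the calls and the disclosed information, so they reveal nothing more.

*The hidden examples.* The pool examples, together with their noise bits, are independent. The disclosed information is a sequence of observations, each concerning a single example and chosen on the basis of earlier observations. Hence the hidden examples remain independent given the history.

In stage $t$, a hidden example lies outside $F$ and is either negative, or positive with both levels at least $t$. In both cases its values under $g_1,\dots,g_{t-1}$ were noise bits, with the same law. Its conditional distribution is therefore determined by the pair $(o_1,o_2)=(g_t(x_1),g_t(x_2))$.

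Let $p\ge1/4-\eta\ge1/5$ be the weight of the negative edges outside $F$. Call a positive edge outside $F$ *deep* if both its levels exceed $t$, and let $z\le1/L$ be the weight of the deep edges. Let $P$ be the probability that noise bits with means $a_t$ and $b_t$ equal $(o_1,o_2)$. By Bayes' rule, the possible types of a hidden example have the following relative weights.

| Type | Weight |
|---|---|
| negative | $pP$ |
| deep | $zP$ |
| positive, levels $(t,t+1)$ | $o_1P$ |
| positive, levels $(t+1,t)$ | $o_2P$ |
| positive, levels $(t,t)$ | zero unless $o_1=o_2=1$ |

For the third row, the type has prior weight $a_t$, forces $o_1=1$, and leaves $o_2$ a noise bit. The prior weight $a_t$ equals the probability that a noise bit in the first view is 1, which is why we chose these noise rates. The fourth row is symmetric.

If $P=0$, only the last type is possible, and $g_t$ is correct on both views. Otherwise we read off three bounds.

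- A view with value 1 is an error only if the example is negative. This has probability at most $p/(p+1)\le1/2$.
- A view with value 0 is correct if the example is negative. This has probability at least $p/(p+z+1)\ge1/10$.
- The example is deep with probability at most $z/p$.

Thus, at every moment of stage $t$ and for every hidden example,

$$\Pr[\text{a specified view is an error of }g_t\mid\text{history}]\le0.9, \tag{2}$$

$$\Pr[\text{the example is deep}\mid\text{history}]\le5/L. \tag{3}$$

*The exposed examples.* We count the exposed examples that contain an error of $g_t$ during stage $t$. A positive example outside $F$ with a view of level less than $t$ has both levels at most $t$, so it contains no error. The others fall into four groups.

1. Examples in $F$. Their expected number is at most $m\eta\le r$. There are at most $2r$, except with probability $e^{-r/3}$.
2. Examples queried in the current stage. There are at most $r$.
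3. Positive examples queried while hidden in an earlier stage. Such an example has both levels at most $t$ unless it was deep when queried. By (3), at most $10r$ queries in the whole run hit hidden deep examples, except with probability $e^{-5r/3}$.
4. Negative examples queried in an earlier stage. There are at most $rL$ of these. Each receives a nonzero noise bit in stage $t$ independently, with probability at most $a_t+b_t\le1/L$. At most $2r$ do so, except with probability $e^{-r/3}$ for each stage.

So, except with probability $(L+2)e^{-r/3}$, the exposed examples never contain more than $30r$ erroneous views of the current $g_t$.

Consider a call made while this bound holds. For the learner to yield, at least $s-30r=2r$ of the first $s$ complaints must lie in hidden examples, and all of these must be errors. They involve at least $r$ distinct hidden examples. By (2) and independence, this has probability at most $0.9^r$.

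The probability that the real run repeats a vertex or ever yields is therefore at most

$$0.005+(L+2)e^{-r/3}+e^{r/20}\,0.9^r<0.02 .$$

*The error of the output.* Condition on the pool, the algorithm's coins and the noise bits at pool vertices. These determine the real run. Suppose that the learner did not yield. Outside the pool, every returned hypothesis equals some $g_t$. So the output at a vertex $x\in X_j$ outside the pool is a function of $(g_1(x),\dots,g_L(x))$.

If $x$ is negative, or positive with level greater than $L$, this vector consists entirely of noise bits. Its law is the same in both cases. The output is therefore 1 with the same probability $\theta_j$ at all these vertices of $X_j$.

Let $n_j\ge1/8$ be the $\mu$-measure of the negative vertices of $X_j$. Let $p_j$ be the measure of its positive vertices of level greater than $L$, so that $p_1+p_2>\epsilon/2$. The pool vertices have measure at most $\epsilon/50$. The conditional expected error is at least

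$$\sum_{j=1}^2\big(\theta_jn_j+(1-\theta_j)p_j\big)-\frac\epsilon{50}\ \ge\ \min\Big\{\frac18,\frac\epsilon2\Big\}-\frac\epsilon{50}\ =\ 0.48\,\epsilon .$$

The expected error is thus at least $0.98\cdot0.48\,\epsilon>\epsilon/3$.

*Algorithms that train only on queried labels.* Use instead the following learner, which ignores the history. It finds the least $t'$ for which $g_{t'}$ receives fewer than $s$ complaints, and returns $g_{t'}$ changed at those views. If there is no such $t'$, it returns $f$. It is consistent and uses the same class $H$.

Keep the stages for the analysis. In the idealized run, let this learner return $g_t$ if no $t'\le t$ qualifies. Its answers are again determined by the disclosed information. As long as the exposed examples contain at most $30r<s$ errors of $g_t$, some $t'\le t$ does qualify, so the real and idealized runs agree. The rest of the proof is unchanged. ■

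As an illustration, take the ring distribution with $\epsilon<1/(4k)$, with $\sqrt k\le e^{cd}$, and with blocks large enough that it is $(\epsilon,m)$-diffuse. Black-box algorithms making at most $e^{cd}$ calls need $\Omega(d\sqrt k)$ queries for expected error $\epsilon/3$. For a suitable polynomial $m$, Theorem 1 and Proposition 2 show that $\tilde O(d\sqrt k)$ queries suffice. Yet this graph has only two components, so a rote learner that had seen all its edges would need only two queries.

### 6.1 LEARNING WITHOUT QUERIES

The guarded learner also shows why our algorithm must choose its labeled examples.

**Theorem 4** *Let $\mathcal D$ be balanced and $(\epsilon,m)$-diffuse. Consider a black-box algorithm that receives the labels of the first $\ell\le cd/\epsilon$ of its $m$ pool examples, makes no queries, and makes at most $e^{cd}$ calls. There is a learner of dimension $d$, depending only on its input, for which the expected error exceeds $\epsilon/3$.*

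**Proof.** Obtain $g$ from $f$ by flipping each value independently with probability $\epsilon$, and use the guarded learner for $g$. Pass to the idealized run as before. Reveal $g$ on the pool and expose the labeled examples. The expected number of these that contain an error is at most $2\epsilon\ell\le r$. So they contain at most $4r$ erroneous views, except with probability $e^{-r/3}$.

Consider a hidden example. If $g$ disputes it, both labels give the observed values the same likelihood. Each view is then an error with probability at most $3/4$. If $g$ does not dispute it, the odds that its views are errors are at most $3\epsilon^2/(1-\epsilon)^2\le1/3$. Thus (2) holds, and as before the learner never yields, with probability at least $0.98$.

In that case the output on each view, outside the pool, is $0$, $1$, $g$ or $1-g$. Its conditional expected error is at least $\min\{1/4,\epsilon\}-\epsilon/50=0.98\,\epsilon$. The expected error is therefore at least $0.98^2\epsilon>\epsilon/3$. ■

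Theorem 4 applies even to conditionally independent views. It does not conflict with [7], because the guarded learner does not tolerate classification noise.

## 7 CONCLUSIONS AND OPEN QUESTIONS

With label queries, co-training works for every efficiently PAC-learnable pair of classes, with no independence assumption and no noise tolerance. Its cost in labels is at most the dimension times the radius of the example graph, up to logarithmic factors. Under the conditions of Theorem 3, no black-box method does substantially better on any given distribution.

The lower bound concerns reductions to a learner. It does not prove computational hardness for a particular concept class, and classes with efficient mistake-bound algorithms can avoid the dependence on distance. Against algorithms that train on guessed labels, it also uses a learner whose choices change over time. We have not proved the same bound for a fixed learner in that case.

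Three further questions remain. Can the factor $\tilde O(R)$ between the pool sizes in Theorems 1 and 3 be removed? What is the exact cost of inconsistent examples on a given distribution? And what parameter replaces the radius when the learner tolerates classification noise?
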